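# Decoding Expander LDPC Codes by Negative Proximal ADMM With Length-Independent Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chen, Wang, Zhu and Wen stated that ADMM decoding of low-density parity-check (LDPC) codes with a quadratic negative proximal term of weight ρ converges once the augmented Lagrangian parameter μ exceeds a bound determined by ρ and the variable degrees. We show that no such bound holds for all codes and initial points: some (3,6)-regular codes of length n have nonconvergent orbits at a value μ ≥ 2^{n/4}ρ. We then prove a length-independent bound for bounded-degree codes with constant variable degree and linear expansion above one half. If a binary received word contains at most a small constant fraction of errors, then for every ρ > 0 and every μ ≥ Cρ the whole primal-dual sequence converges from the usual initial point, and its primal limit is the transmitted codeword. Restarts are covered when the moving part of the penalty weighs no more than the fixed part. Finally, we consider (d/2,d)-regular expanders of large degree without four-cycles, with a large penalty weight and with μ raised once after two iterations. On the binary symmetric channel this decoder converges to the transmitted codeword with high probability for crossover probabilities up to (ln d)/(5d), whereas linear programming decoding fails above 1/d.**

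***Index Terms*— LDPC, ADMM, negative proximal regularization, expander codes, convergence.**

## I. Introduction

LOW-DENSITY parity-check (LDPC) codes [1] can be decoded by minimizing a linear cost over a polytope that contains all codewords [2]. The alternating direction method of multipliers (ADMM) solves this linear programming (LP) problem by local operations [3]. Liu and Draper [4] observed that a concave penalty on fractional points lowers the error rate. Chen, Wang, Zhu and Wen [5] used the penalty $-\rho\|\mathbf x-\hat{\mathbf x}\|^2$ and moved its center $\hat{\mathbf x}$ at each restart of the decoder.

The main theoretical statement of [5] is its Theorem 2. For a fixed penalty, it asserts convergence to a stationary point for sufficiently large $\mu\ge(4\rho+2)/\tau$, where $\tau$ is the least variable degree. It does not identify the limit, and convergence across restarts is left open in [5, Remark 2]. Its proof relies on the range condition of [6], which holds for each check separately but fails for the stacked selection matrix.

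Other work has handled this obstacle in three ways. Bai, Wang and Shi [7] prove stationarity under the assumption that the iterates converge. Zhang and Luo [8] stabilize the method by smoothing and proximal terms, and Wang and Bai [9] give a convergent proximal decoder. Finally, one can analyze the unmodified iteration under regularity conditions. The closest general result is that of Lin, Yang, Chen and Ma [10], who treat a class of problems with two nonsmooth blocks under subtransversality, for μ above a problem-dependent threshold. A local theory is given in [11]. To our knowledge, none of these works gives convergence to the transmitted codeword with a value of μ that stays bounded as the length grows.

Our contributions are the following.

- We disprove the bound stated in [5]. A threshold for μ that is valid for all (3,6)-regular codes, inputs and initial points must be exponential in the length (Theorem 1).
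- We give two conditions under which the primal-dual sequence converges through arbitrary restarts (Theorem 2). If LP decoding succeeds with a margin larger than the slope of the penalty, every μ and every initial point work. On bounded-degree expanders, a codeword that is a local minimizer with margin proportional to ρ attracts a large ball as soon as $\mu\ge C\rho$.
- For linear expanders of constant variable degree and binary inputs with a small fraction of errors, we prove convergence to the transmitted codeword from the usual initial point (Theorem 3). The penalty may be arbitrarily large compared with the log-likelihood ratios.
- For suitable expanders of large check degree $d$, a large penalty and one increase of μ, we prove convergence at noise levels that exceed the LP threshold by a factor of order $\ln d$ (Theorem 4).

The key estimate is Lemma 3. It shows that on an expander the concave term is dominated by the linear term and the ADMM residual, with constants independent of the length. Several tools are borrowed. Lemma 1 adapts the classical Douglas–Rachford estimate [12], and we use it in the spirit of weak Minty conditions [13]. Dual witnesses and hyperflows come from [14], [15], and their slack is the LP excess of [16]. Weights that vary with graph distance appear in [17], and robustness of LP decoding on expanders is studied in [18].

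Section II fixes notation. Section III describes the decoder and gives the counterexample. Section IV contains the convergence and decoding results, and Section V concludes.

## II. Preliminaries

Let $\mathbf H$ be a parity-check matrix with $n$ columns. Variable $j$ has degree $w_j$ with $1\le w_j\le w$, and check $i$ has degree $d_i$ with $3\le d_i\le d$. The vector of log-likelihood ratios is $\boldsymbol\gamma$. We write $\|\cdot\|$ for the Euclidean norm and $\boldsymbol\zeta=\frac12\mathbf 1$. For a convex set $S$, $\Pi_S$ is the projection and $\mathcal N_S$ the normal cone.

### A. LP Relaxation

Let $\mathbf P_i$ select the variables of check $i$, and let $\mathbf P$ stack these matrices. Then $\mathbf P^T\mathbf P=\mathrm{Diag}(w_j)$. The parity polytope is [2]

$$\mathcal{PP}_d=\{\mathbf z\in[0,1]^d:\ \|\mathbf z-\mathbf t\|_1\ge1\ \text{ for all binary }\mathbf t\text{ of odd weight}\}.$$

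It contains $\mathbf 0$ and the cube $[1/d,1-1/d]^d$, and its points satisfy $z_j\le\sum_{l\ne j}z_l$. The facet belonging to $\mathbf t$ is a simplex with outer normal $\mathbf a=2\mathbf t-\mathbf 1$ and barycenter $\mathbf t-\mathbf a/d$.

Put $Z=\prod_i\mathcal{PP}_{d_i}$ and $\mathcal P=\{\mathbf x:\mathbf{Px}\in Z\}$. LP decoding succeeds if the transmitted codeword is the unique minimizer of $\boldsymbol\gamma^T\mathbf x$ on $\mathcal P$.

### B. Dual Certificates

*Definition 1:* A vector $\boldsymbol\lambda^*\in\mathcal N_Z(\mathbf{Pc})$ is a *certificate of level* $\nu\in\mathbb R$ for a codeword $\mathbf c$ if

$$(1-2c_j)(\boldsymbol\gamma+\mathbf P^T\boldsymbol\lambda^*)_j\ge\nu\quad\text{for all }j.$$

By LP duality, such a certificate exists exactly when $\boldsymbol\gamma^T(\mathbf x-\mathbf c)\ge\nu\|\mathbf x-\mathbf c\|_1$ on $\mathcal P$. Negative levels are allowed. In particular, $\boldsymbol\lambda^*=\mathbf 0$ is always a certificate of level $-\|\boldsymbol\gamma\|_\infty$.

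### C. Expander Codes

Let $N(S)$ be the set of checks adjacent to a set $S$ of variables. For $\delta\in(\frac12,1)$, we call $\mathbf H$ a $(K,\delta)$-*expander* if

$$|N(S)|\ge\delta\sum_{j\in S}w_j\quad\text{whenever }|S|\le K.$$

Two variables are at distance one if they share a check. Set $\Delta=wd$ and $\theta=(1-\delta)/\delta<1$. A ball of radius $r$ contains at most $\Delta^r$ variables.

## III. Restartable ADMM Decoding

### A. The Iteration

Step $k$ uses the objective

$$F_k(\mathbf x)=\boldsymbol\gamma^T\mathbf x-\alpha\|\mathbf x-\boldsymbol\zeta\|^2-\beta_k\|\mathbf x-\bar{\mathbf x}^k\|^2,\tag{1}$$

where $\alpha\ge0$, $0\le\beta_k\le\beta$ and $\bar{\mathbf x}^k\in[0,1]^n$. Put $\rho_k=\alpha+\beta_k$ and $\rho=\alpha+\beta$. Up to a constant, the penalty is $-\rho_k\|\mathbf x-\hat{\mathbf x}^k\|^2$ with the center of [5, (27)].

With the scaled multiplier $\mathbf u=\boldsymbol\lambda/\mu$, the iteration [5, (13)] reads

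$$\mathbf z^{k+1}=\Pi_Z(\mathbf{Px}^k+\mathbf u^k),\qquad \mathbf s^{k+1}=\mathbf z^{k+1}-\mathbf u^k,\tag{2a}$$

$$\mathbf x^{k+1}\in\arg\min_{\mathbf x\in[0,1]^n}F_k(\mathbf x)+\frac\mu2\|\mathbf{Px}-\mathbf s^{k+1}\|^2,\tag{2b}$$

$$\mathbf u^{k+1}=\mathbf{Px}^{k+1}-\mathbf s^{k+1}.\tag{2c}$$

Algorithm 1 of [5] is the case of constant $F_k$. In Algorithm 2 of [5], $F_k$ changes at restarts and $\bar{\mathbf x}^k$ is an average of earlier outputs. The *usual initial point* is $\mathbf x^0=\boldsymbol\zeta$, $\boldsymbol\lambda^0=\mathbf 0$.

The initialization of later runs is not specified in [5]. Here a restart keeps $\mathbf x$ and, unless stated otherwise, $\boldsymbol\lambda$. A *reset* at index $k$ means that $\mathbf u^k$ is replaced by $\mathbf 0$ in (2a). All convergence statements concern the sequence without early termination.

A triple is *stationary* for $F$ if

$$\mathbf{Px}=\mathbf z,\qquad\boldsymbol\lambda\in\mathcal N_Z(\mathbf z),\qquad-\nabla F(\mathbf x)-\mathbf P^T\boldsymbol\lambda\in\mathcal N_{[0,1]^n}(\mathbf x).$$

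Given a codeword $\mathbf c$, reflect about $\frac12$ all primal coordinates with $c_j=1$, and negate the matching coordinates of $\boldsymbol\gamma$ and $\boldsymbol\lambda$. This preserves $Z$ and $\boldsymbol\zeta$ and maps trajectories to trajectories, as in [4], [5]. In Section IV and the Appendix we therefore take $\mathbf c=\mathbf 0$ in all proofs.

### B. The Worst-Case Threshold Is at Least Exponential

*Theorem 1: For every $\ell\ge2$ there are a (3,6)-regular matrix $\mathbf H$ with $n=8\ell$ columns and a binary word $\mathbf y$ with the following property. Let $\rho,\Gamma>0$, $\boldsymbol\gamma=\Gamma(\mathbf 1-2\mathbf y)$ and $F_k(\mathbf x)=\boldsymbol\gamma^T\mathbf x-\rho\|\mathbf x-\boldsymbol\zeta\|^2$. For some $\mu\ge\frac32\,2^{n/4}\rho$ and some initial point, all subproblems in (2) have unique solutions and $\mathbf x^k$ does not converge.*

*Proof:* Let $\mathbf J$ be the $2\times2$ all-one matrix. Define an $\ell\times\ell$ array $\mathbf A$ of $4\times4$ blocks. It has $\mathbf I_4$ on the diagonal, $\mathbf I_2\otimes\mathbf J$ on the superdiagonal, $\mathbf J\otimes\mathbf I_2$ in position $(\ell,1)$, and zeros elsewhere. Every row and column has three ones. Take $\mathbf H=[\mathbf A\ \mathbf A]$ and $\mathbf y=(\mathbf 1,\mathbf 0)$. The word $\mathbf y$ violates every check.

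The three types of block are symmetric, and they multiply $\mathbf e=(1,1,-1,-1)^T$ by 1, 2 and 0, respectively. Hence $\mathbf A$ and $\mathbf A^T$ act on $\mathbb R^\ell\otimes\mathbf e$ as $\mathbf M$ and $\mathbf M^T$, where $\mathbf M$ is bidiagonal with diagonal 1 and superdiagonal 2. The inverse of $\mathbf M$ has an entry $(-2)^{\ell-1}$. Thus $\mathbf H$ has a singular value $\psi$ with $0<\psi^2\le2\cdot4^{1-\ell}$. Set

$$\mu=\frac{12\rho}{\psi^2}\ge\frac32\,4^\ell\rho,\qquad \chi=\frac{2\rho}{3\mu}=\frac{\psi^2}{18}\le\frac1{36}.$$

Let $\mathbf b=\mathbf 1-2\mathbf y$, $\mathbf a_i=-\mathbf P_i\mathbf b$ and $\mathbf x^*=\mathbf y+\mathbf b/6$. Then $\mathbf P_i\mathbf x^*$ is the barycenter of the facet with normal $\mathbf a_i$. The matrix $\mathbf B=-\mathbf H\,\mathrm{Diag}(\mathbf b)$ has rows $\mathbf a_i^T\mathbf P_i$ and the same singular values as $\mathbf H$. Choose unit vectors with $\mathbf{Bv}=\psi\mathbf g$ and $\mathbf B^T\mathbf g=\psi\mathbf v$.

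Define $\vartheta\in(0,\pi/2)$ by $\cos\vartheta=(2-3\chi)/(2-2\chi)$. For a small $\xi>0$ and all integers $k$, let

$$\xi_k=\xi\cos k\vartheta,\qquad t_{k+1}=\frac3\psi\big(\xi_k-(1-\chi)\xi_{k+1}\big).$$

The relation $(1-\chi)(\xi_{k+1}+\xi_{k-1})=(2-3\chi)\xi_k$ gives

$$t_{k+1}-t_k=\frac\psi6(2\xi_k-\xi_{k-1}).\tag{3}$$

With $t^*=(\Gamma+2\rho/3)/(3\mu)$, define

$$\mathbf x^k=\mathbf x^*+\xi_k\mathbf v,\qquad \mathbf q_i^k=(t^*+t_kg_i)\mathbf a_i,$$

$$\mathbf u^k=\mathbf q^k+\mathbf P(\mathbf x^k-\mathbf x^{k-1}),\qquad\mathbf z^{k+1}=\mathbf{Px}^k+\mathbf u^k-\mathbf q^{k+1}.$$

We check that this is a trajectory. Equation (2c) is immediate. By (3), $\mathbf a_i^T(\mathbf z_i^{k+1}-\mathbf P_i\mathbf x^*)=0$. For small $\xi$, uniformly in $k$, the point $\mathbf z_i^{k+1}$ therefore lies in the facet and $\mathbf q_i^{k+1}$ is a positive multiple of its normal. This proves (2a).

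Finally, $\mathbf x^*-\boldsymbol\zeta=-\mathbf b/3$ and $\mathbf P^T\mathbf q^k=-3t^*\mathbf b+\psi t_k\mathbf v$. So the gradient of the objective in (2b) at $\mathbf x^{k+1}$ is

$$\Big(\Gamma+\frac{2\rho}3-3\mu t^*\Big)\mathbf b+\big(\mu\psi t_{k+1}+3\mu(\xi_{k+1}-\xi_k)-2\rho\xi_{k+1}\big)\mathbf v=\mathbf 0.$$

That objective is strongly convex because $3\mu>2\rho$, and $\mathbf x^{k+1}\in(0,1)^n$ for small $\xi$. Thus (2b) holds. The sequence $\xi_k$ does not converge. ∎

*Remark 1:* For $\rho=1$ and $\ell=2$ we have $\mu\ge24$, while $(4\rho+2)/\tau=2$. The step that fails in [5, Lemma 1] is the inference of $\boldsymbol\lambda^{k+1}-\boldsymbol\lambda^k\in\mathrm{Im}(\mathbf P)$ from the corresponding inclusions for the blocks $\mathbf P_i$. If "sufficiently large" in [5, Theorem 2] is read as an unspecified threshold, Theorem 1 shows that this threshold can be exponential.

## IV. Performance Analysis

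### A. Convergence Property

Fix a certificate $\boldsymbol\lambda^*$ of level $\nu$ for $\mathbf c$. For $k\ge1$, write

$$m=\nu+\alpha,\qquad\mathbf u^*=\boldsymbol\lambda^*/\mu,\qquad V^k=\|\mathbf P(\mathbf x^k-\mathbf c)-(\mathbf u^k-\mathbf u^*)\|^2.$$

In the three lemmas below $\mathbf c=\mathbf 0$, so that $V^k=\|\mathbf s^k+\mathbf u^*\|^2$.

*Lemma 1: Let $k\ge1$. Suppose that there is no reset at $k$, or that $\boldsymbol\lambda^*=\mathbf 0$. Then*

$$V^{k+1}\le V^k-\frac{2m}\mu\|\mathbf x^k\|_1+\frac{4\rho}\mu\|\mathbf x^k\|^2-\|\mathbf{Px}^k-\mathbf z^{k+1}\|^2.\tag{4}$$

*If $\mu\ge4\rho$, then also $\|\mathbf x^k\|^2\le4V^k$.*

*Proof:* Write $\mathbf x,\mathbf u,\mathbf s,\mathbf z$ for $\mathbf x^k,\mathbf u^k,\mathbf s^k,\mathbf z^{k+1}$. Optimality in (2b), tested in the direction of $\mathbf 0$, gives $\langle\nabla F_{k-1}(\mathbf x)+\mu\mathbf P^T\mathbf u,\mathbf x\rangle\le0$. Since $\bar{\mathbf x}^{k-1}\ge\mathbf 0$, we have $\nabla F_{k-1}(\mathbf x)\ge\boldsymbol\gamma+\alpha\mathbf 1-2\rho\mathbf x$ coordinatewise. Definition 1 now yields

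$$\mu\langle\mathbf{Px},\mathbf u-\mathbf u^*\rangle\le-m\|\mathbf x\|_1+2\rho\|\mathbf x\|^2.\tag{5}$$

Without a reset, $\mathbf s^{k+1}=\mathbf s+\mathbf z-\mathbf{Px}$. With $\mathbf q=\mathbf{Px}+\mathbf u-\mathbf z$, expanding the square gives

$$V^{k+1}=V^k+2\langle\mathbf{Px},\mathbf u-\mathbf u^*\rangle-2\langle\mathbf z,\mathbf q-\mathbf u^*\rangle-\|\mathbf{Px}-\mathbf z\|^2.$$

Here $\mathbf q\in\mathcal N_Z(\mathbf z)$ and $\mathbf u^*\in\mathcal N_Z(\mathbf 0)$, so $\langle\mathbf z,\mathbf q-\mathbf u^*\rangle\ge0$. Together with (5), this proves (4).

With a reset and $\mathbf u^*=\mathbf 0$, we have $\mathbf s^{k+1}=\mathbf z=\Pi_Z(\mathbf{Px})$. As $\mathbf 0\in Z$,

$$V^{k+1}+\|\mathbf{Px}-\mathbf z\|^2\le\|\mathbf{Px}\|^2\le V^k+2\langle\mathbf{Px},\mathbf u\rangle,\tag{6}$$

and (4) again follows from (5).

If $\mu\ge4\rho$, we use (5) with $m\ge0$, which is assumed from here on, and $\|\mathbf x\|\le\|\mathbf{Px}\|$. This gives

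$$\|\mathbf{Px}\|^2=\langle\mathbf{Px},\mathbf s+\mathbf u^*\rangle+\langle\mathbf{Px},\mathbf u-\mathbf u^*\rangle\le\|\mathbf{Px}\|\sqrt{V^k}+\tfrac12\|\mathbf{Px}\|^2.$$

The last assertion follows. It is claimed and used only for $m\ge0$. ∎

To control the positive term in (4), we first construct a hyperflow of the type used in [14], [15].

*Lemma 2: Let $\mathbf H$ be a $(K,\delta)$-expander, $r\ge0$ an integer, and $E$ a set of variables with $\Delta^r|E|\le K$. There is $\mathbf h\in\mathcal N_Z(\mathbf 0)$ with $\|\mathbf h\|^2\le\Delta^{r+1}|E|$ such that*

$$(\mathbf P^T\mathbf h)_j\ge2\delta-1\ \ (j\in E),\qquad(\mathbf P^T\mathbf h)_j\ge-w\theta^r\ \ (\text{all }j).$$

*Proof:* Let $S$ be the set of variables within distance $r$ of $E$, so $|S|\le\Delta^r|E|\le K$. By expansion and the max-flow min-cut theorem, there are weights $f_{ij}\ge0$ on the edges at $S$ with $\sum_if_{ij}=\delta w_j$ for $j\in S$ and $\sum_jf_{ij}\le1$ for every check $i$.

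For $j\in S$ put $\phi_j=\theta^{\mathrm{dist}(j,E)}$. Let $\mathbf h^{ij}\in\mathbb R^{d_i}$ equal $+1$ at variable $j$ and $-1$ elsewhere. This vector is normal to $\mathcal{PP}_{d_i}$ at $\mathbf 0$. Define $\mathbf h_i=\sum_jf_{ij}\phi_j\mathbf h^{ij}$. The entries of $\mathbf h$ lie in $[-1,1]$, and at most $\Delta|S|$ of them are nonzero. This gives the norm bound.

For $l\in S$, let $\Phi_l$ be the largest $\phi_j$ over $j\in S$ within distance one of $l$. Then

$$(\mathbf P^T\mathbf h)_l\ge\delta w_l\phi_l-(1-\delta)w_l\Phi_l.$$

The right side is nonnegative because $\Phi_l\le\phi_l/\theta$. For $l\in E$ it equals $(2\delta-1)w_l$. If $l\notin S$, every neighbor of $l$ in $S$ has weight $\theta^r$, so $(\mathbf P^T\mathbf h)_l\ge-w\theta^r$. ∎

For $\varepsilon\in(0,1]$, let $r$ be the least nonnegative integer with $w\theta^r\le(2\delta-1)\varepsilon/3$, and set

$$C_\varepsilon=\frac{9\Delta^{r+1}}{\varepsilon^2(2\delta-1)^2}.\tag{7}$$

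This constant does not depend on $n$ or $K$.

*Lemma 3: Let $\mathbf H$ be a $(K,\delta)$-expander. If $\mathbf x\in[0,1]^n$, $\|\mathbf x\|^2\le K/C_\varepsilon$ and $\mathbf z\in Z$, then*

$$\|\mathbf x\|^2\le\varepsilon\|\mathbf x\|_1+C_\varepsilon\|\mathbf{Px}-\mathbf z\|^2.$$

*Proof:* Let $E=\{j:x_j>\varepsilon/3\}$. Since $|E|\le9\|\mathbf x\|^2/\varepsilon^2\le K\Delta^{-r}$, Lemma 2 applies. Using $\langle\mathbf h,\mathbf z\rangle\le0$ and $|E|\le3\|\mathbf x\|_1/\varepsilon$, we obtain

$$(2\delta-1)\sum_{j\in E}x_j-w\theta^r\|\mathbf x\|_1\le\langle\mathbf h,\mathbf{Px}-\mathbf z\rangle\le\Big(\frac{3\Delta^{r+1}\|\mathbf x\|_1}{\varepsilon}\Big)^{1/2}\|\mathbf{Px}-\mathbf z\|.$$

Divide by $2\delta-1$ and apply the arithmetic-geometric mean inequality:

$$\sum_{j\in E}x_j\le\frac{2\varepsilon}3\|\mathbf x\|_1+\frac{C_\varepsilon}4\|\mathbf{Px}-\mathbf z\|^2.$$

It remains to note that $\|\mathbf x\|^2\le\frac\varepsilon3\|\mathbf x\|_1+\sum_{j\in E}x_j$. ∎

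We can now state the convergence theorem. The sequences $\beta_k$ and $\bar{\mathbf x}^k$ in (1) are arbitrary and may depend on the trajectory.

*Theorem 2: Let $\boldsymbol\lambda^*$ be a certificate of level $\nu$ for a codeword $\mathbf c$, with $m=\nu+\alpha>0$, and let $k_0\ge1$. Resets are allowed only if $\boldsymbol\lambda^*=\mathbf 0$. Assume one of the following.*

*(a) $m>2\rho$. The code, the initial point and $\mu>0$ are arbitrary. Put $m'=2(m-2\rho)$.*

*(b) $\mathbf H$ is a $(K,\delta)$-expander and, for some $\varepsilon\in(0,1]$ with $4\rho\varepsilon\le m$,*

$$\mu\ge4C_\varepsilon\rho,\qquad V^{k_0}\le\frac K{4C_\varepsilon}.$$

*Put $m'=m$.*

*Then $\mathbf c$ is a strict local minimizer of every $F_k$ on $\mathcal P$, the sequence $(\mathbf x^k,\mathbf z^k,\boldsymbol\lambda^k)$ converges to a point $(\mathbf c,\mathbf{Pc},\boldsymbol\lambda^\infty)$, and*

$$\sum_{k\ge k_0}\|\mathbf x^k-\mathbf c\|_1\le\frac{\mu V^{k_0}}{m'}.\tag{8}$$

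*If $(\beta_k,\bar{\mathbf x}^k)$ converges, the limit is stationary for the limiting objective. From $k_0$ on, $V^k$ is nonincreasing, and each reset divides it by at least $1+m'/(\mu w)$.*

*Proof:* On $\mathcal P$ we have $F_k(\mathbf x)-F_k(\mathbf 0)\ge m\|\mathbf x\|_1-\rho\|\mathbf x\|^2$, which proves local minimality. We claim that

$$V^{k+1}\le V^k-\frac{m'}\mu\|\mathbf x^k\|_1\qquad(k\ge k_0).\tag{9}$$

In case (a), this follows from (4) and $\|\mathbf x^k\|^2\le\|\mathbf x^k\|_1$.

In case (b), suppose inductively that $V^k\le K/(4C_\varepsilon)$. Lemma 1 gives $\|\mathbf x^k\|^2\le K/C_\varepsilon$. Lemma 3 then gives

$$\frac{4\rho}\mu\|\mathbf x^k\|^2\le\frac m\mu\|\mathbf x^k\|_1+\|\mathbf{Px}^k-\mathbf z^{k+1}\|^2.$$

Substitution into (4) proves (9) and continues the induction.

Summing (9) gives (8), so $\mathbf x^k\to\mathbf 0$. At a reset, (6) gives $V^{k+1}\le w\|\mathbf x^k\|_1$. Combined with (9), this yields $(1+m'/(\mu w))V^{k+1}\le V^k$.

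If there are infinitely many resets, then $V^k\to0$, so $\mathbf s^k$, $\mathbf u^k$ and $\mathbf z^k$ all tend to $\mathbf 0$. Otherwise $\mathbf s^{k+1}-\mathbf s^k=\mathbf z^{k+1}-\mathbf{Px}^k$ for all large $k$. The sequence $\mathbf s^k$ is bounded, $\sum_k\mathbf x^k$ converges, and $\mathbf z^k\ge\mathbf 0$. Hence $\sum_k\mathbf z^k$ converges, and so do $\mathbf s^k$ and $\mathbf u^k=\mathbf{Px}^k-\mathbf s^k$.

Stationarity follows by passing to the limit in the optimality conditions of (2a) and (2b), since normal cone maps have closed graphs. ∎

*Remark 2:* In case (b), $\nu$ may be negative, so LP decoding need not succeed. If $K$ is proportional to $n$ and $m/\rho$ is bounded below, the ball in (b) has radius of order $\sqrt n$.

The next theorem removes the condition on $V^{k_0}$ when the received word has few errors. It gives a bound on μ of the form proposed in [5], identifies the limit, and includes restarts.

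*Theorem 3: Given $w,d,\delta$ and $\omega>0$, there are $C,\kappa>0$ such that the following holds for every $(\omega n,\delta)$-expander with all variable degrees equal to $w$. Let $\alpha,\Gamma>0$ be arbitrary, and let $\boldsymbol\gamma=\Gamma(\mathbf 1-2\mathbf y)$ for a binary word $\mathbf y$ within Hamming distance $\kappa n$ of a codeword $\mathbf c$. Suppose that $0\le\beta_k\le\alpha$ and that $\bar{\mathbf x}^k$ is a convex combination of $\mathbf x^0,\dots,\mathbf x^k$. Then for every*

$$\mu\ge C\alpha,$$

*iteration (2), run from the usual initial point without resets, converges to a point $(\mathbf c,\mathbf{Pc},\boldsymbol\lambda^\infty)$. The limit is stationary whenever $(\beta_k,\bar{\mathbf x}^k)$ converges.*

For small $\alpha/\Gamma$ this follows from Theorem 2(a). Otherwise the trajectory stays close to the noiseless one until it enters the ball of Theorem 2(b). The full proof is in the Appendix.

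### B. Decoding Performance Analysis

*1) The Gaussian Channel:* Let $P_{\rm LP}(\sigma)$ be the failure probability of LP decoding with inputs $\pm1$ and Gaussian noise of variance $\sigma^2$.

*Corollary 1: Let $L=\alpha+2\beta$ and $L\sigma^2<2$. For every code, every $\mu>0$ and every initial point, iteration (2) without resets converges to the transmitted codeword with probability at least*

$$1-P_{\rm LP}(\sigma'),\qquad\sigma'=\frac{\sigma}{1-L\sigma^2/2}.$$

*Proof:* The entries of $\boldsymbol\gamma-L\mathbf 1$ are independent Gaussians with mean $2/\sigma^2-L$ and standard deviation $2/\sigma$. Up to a positive factor, they are distributed as the log-likelihood ratios at noise level $\sigma'$. With probability $1-P_{\rm LP}(\sigma')$, this cost is positive at every nonzero vertex of $\mathcal P$. A certificate of some level $\nu>L$ then exists. Since $\nu+\alpha>2\rho$, Theorem 2(a) applies. ∎

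For example, Halabi and Even [19, Theorem 1] show that $P_{\rm LP}(\sigma')\to0$ for (3,6)-regular codes of logarithmic girth when $\sigma'\le0.735$. For the values $\alpha=1.2$ and $\beta=0.4$, which occur in [5, Table I], Corollary 1 covers these codes for all $\sigma\le0.52$.

*2) Beyond the LP Threshold:* Consider the binary symmetric channel with crossover probability $p$, and let $\Gamma=\ln((1-p)/p)$. Suppose that all checks have degree $d$ and that $\mathbf 0$ is sent. If $\mathbf y$ is received, the point $\mathbf y+(\mathbf 1-2\mathbf y)/d$ lies in $\mathcal P$ and has cost $\Gamma(n/d-\|\mathbf y\|_1)$. Thus LP decoding fails with probability tending to one when $p>1/d$. This is the bound of Vontobel and Koetter [20]. The penalized iteration can go past it.

*Theorem 4: For every sufficiently large even $d$ there are $C,c_0>0$ such that the following holds. Let $\mathbf H$ be a $(d/2,d)$-regular $(n/d^2,3/4)$-expander without four-cycles. Let*

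$$0<p\le\frac{\ln d}{5d},\qquad\alpha>d\Gamma.$$

*From the usual initial point, perform two iterations with $\beta_k=0$ and with parameter $\mu_0=4\Gamma$. Continue from $(\mathbf x^2,\boldsymbol\lambda^2)$ with any $\mu\ge C\alpha$, any restarts with $\beta_k\le\alpha$, and any resets. With probability at least $1-e^{-c_0n}$, the primal-dual sequence converges, $\mathbf x^k$ tends to the transmitted codeword $\mathbf c$, and*

$$\|\mathbf x^k-\mathbf c\|^2\le n\Big(1+\frac\alpha{\mu d}\Big)^{-R_k}\qquad(k\ge3),\tag{10}$$

*where $R_k$ is the number of resets at indices $3,\dots,k-1$.*

*Proof:* Here $w=d/2$ and $2\alpha>\mu_0w$. In the first two iterations, (2b) is therefore strictly concave in each coordinate, and its minimizers are binary. The value at $x_j=1$ minus the value at $x_j=0$ is

$$\gamma_j+\mu_0\big(w/2-(\mathbf P^T\mathbf s)_j\big).\tag{11}$$

Since $\mathbf s^1=\frac12\mathbf 1$, we get $\mathbf x^1=\mathbf y$ and $\mathbf u_i^1=\mathbf a_i/2$, where $\mathbf a_i=2\mathbf P_i\mathbf y-\mathbf 1$.

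The projection of $\mathbf P_i\mathbf y+\mathbf a_i/2$ is $\mathbf P_i\mathbf y$ if check $i$ is satisfied, and the barycenter $\mathbf P_i\mathbf y-\mathbf a_i/d$ otherwise. Accordingly, $\mathbf s_i^2$ equals $\frac12\mathbf 1$ or $\frac12\mathbf 1-\mathbf a_i/d$. Let $U_j$ be the number of violated checks at $j$. In the second iteration, (11) equals $(2y_j-1)(\mu_0U_j/d-\Gamma)$. So bit $j$ is flipped if $U_j>w/2$ and kept if $U_j<w/2$. This is one round of majority decoding in the sense of Gallager [1].

Let $D$ be the set of variables $j$ such that at least $w/2$ checks at $j$ have an odd number of errors among their other variables. Then $x_j^2=0$ for $j\notin D$. As there are no four-cycles, these $w$ parities are independent. Each is odd with probability $(1-(1-2p)^{d-1})/2$. Hoeffding's inequality gives, for large $d$,

$$\Pr(j\in D)\le\exp\Big(-\frac w2(1-2p)^{2d-2}\Big)\le q:=\exp(-d^{1/5}/5).$$

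Changing one channel output changes $|D|$ by at most $\Delta$. By the bounded differences inequality, $|D|\le2qn$ with probability at least $1-\exp(-2q^2n/\Delta^2)$. Assume this event.

The entries of $\boldsymbol\lambda^2=\mu_0(\mathbf{Px}^2-\mathbf s^2)$ are at most $\mu_0$ in absolute value. Since $\Pi_Z$ is nonexpansive and fixes $\mathbf 0$, with or without a reset at index 2 we have

$$\|\mathbf s^3\|\le\|\mathbf{Px}^2\|+\frac2\mu\|\boldsymbol\lambda^2\|\le\Big(\sqrt{2q}+\frac8{dC}\Big)\sqrt{wn}.\tag{12}$$

We apply Theorem 2(b) to the iteration started at index 2, with $\boldsymbol\lambda^*=\mathbf 0$, $m=\alpha-\Gamma\ge\alpha/2$, $\rho=2\alpha$, $\varepsilon=1/16$ and $k_0=3$. By (7), $C_{1/16}=d^{O(\log d)}$, so $qd^3C_{1/16}\to0$ as $d\to\infty$. Take $d$ large and then $C\ge8C_{1/16}$ large. Then (12) gives $V^3\le n/(4d^2C_{1/16})$, and Theorem 2 yields convergence.

Finally, $\|\mathbf x^k\|^2\le4V^k$, $4V^3\le n$ and $m/(\mu w)\ge\alpha/(\mu d)$. The contraction at resets gives (10). ∎

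*Remark 3:* If $\mu=C\alpha$ and resets occur at bounded intervals, (10) shows that after $O(\log n)$ iterations every iterate rounds to $\mathbf c$.

*Remark 4:* The codes in Theorem 4 exist for all large even $n$. In the configuration model, a set of $t\le n/d^2$ variables has fewer than $3wt/4$ neighbors with probability at most $2^{wt}(2td/n)^{wt/4}$. For large $d$, the union bound $\sum_t[(en/t)(32td/n)^{w/4}]^t$ tends to zero with $n$. The probability of having no cycle of length at most four stays bounded away from zero, by the Poisson law for short cycles [21].

## V. Conclusion

The bound on μ stated in [5] does not hold in general, and a bound that covers all codes, inputs and initial points must be exponential in the length. On linear expanders of constant variable degree, a bound proportional to the penalty weight does hold when the binary input has few errors. The limit is then the transmitted codeword, also across restarts. With large degrees, a large penalty and one increase of μ, convergence extends beyond the LP threshold.

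The constants are large and have not been optimized. It remains open whether Theorem 4 holds with a single value of μ, or for the small degrees used in practice.

## Appendix: Proof of Theorem 3

Take $\mathbf c=\mathbf 0$ and $\rho=2\alpha$. Let $E$ be the support of $\mathbf y$, and put $\mathbf b=\mathbf 1-2\mathbf y$ and $\eta=\alpha/\mu$. We require $C\ge\max(200,8C_{1/8})$, so $\eta\le1/200$.

*Step 1: The certificate.* Choose $r$ with $w\theta^r\le(2\delta-1)/4$, and require $\kappa\le\omega\Delta^{-r}$. With $\mathbf h$ from Lemma 2, the vector $\boldsymbol\lambda^*=2\Gamma\mathbf h/(2\delta-1)$ is a certificate of level $\Gamma/2$. If $\Gamma>6\alpha$, then $m>2\rho$ and Theorem 2(a) applies.

Assume from now on that $\Gamma\le6\alpha$. Since $m\ge\alpha$, we may take $\varepsilon=1/8$ in Theorem 2(b). It suffices to find $k\ge1$ with

$$\|\mathbf s^k+\mathbf u^*\|^2\le\frac{\omega n}{4C_{1/8}}.\tag{13}$$

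Note that $\|\mathbf u^*\|\le(\Delta^{r+1}|E|)^{1/2}/(2\delta-1)$.

*Step 2: The initial motion.* Set $a_{-1}=a_0=0$ and define

$$(\mu w-2\rho_k)(a_{k+1}-a_k)=\Gamma+2\alpha a_k+2\beta_k(a_k-\bar a_k).\tag{14}$$

Here $\bar a_k$ is formed from $a_0,\dots,a_k$ with the weights that define $\bar{\mathbf x}^k$. By induction $a_k$ is increasing. As long as $a_k\le1/2$,

$$\frac{\Gamma+2\alpha a_k}{\mu w}\le a_{k+1}-a_k\le16\eta<\frac1{12}.$$

Let $k_1$ be the first index with $a_k\ge1/12$, and $k_2$ the first with $a_k\ge1/2-16\eta$. Both are finite, $a_{k_2}\le1/2$, and

$$0\le k_2-k_1\le3w/\eta.\tag{15}$$

We claim that for $0\le k\le k_1$, with $\mathbf x^{-1}=\mathbf x^0$,

$$\mathbf x^k=\boldsymbol\zeta-a_k\mathbf b,\qquad\mathbf u^k=\mathbf P(\mathbf x^k-\mathbf x^{k-1}).$$

Suppose that this holds up to some $k<k_1$. Then $0\le2a_k-a_{k-1}\le1/6$, so all entries of $\mathbf{Px}^k+\mathbf u^k$ lie in $[1/3,2/3]$. This vector belongs to $Z$, whence $\mathbf s^{k+1}=\mathbf{Px}^k$. By (14), the strongly convex objective in (2b) has zero gradient at $\boldsymbol\zeta-a_{k+1}\mathbf b\in[0,1]^n$. This proves the claim.

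Let tildes denote the trajectory for the noiseless input $\Gamma\mathbf 1$, with the same $\beta_k$ and the same averaging weights. Since $t\mathbf 1\in Z$ for $0\le t\le1/2$, the same induction works up to $k_2$. It gives $\tilde{\mathbf x}^k=(\frac12-a_k)\mathbf 1$ and $\tilde{\mathbf s}^k=\mathbf P\tilde{\mathbf x}^{k-1}$ for $1\le k\le k_2$. In particular,

$$\|\tilde{\mathbf s}^{k_2}\|\le32\eta\sqrt{wn}.\tag{16}$$

*Step 3: Comparison.* Let $X=\mathbf P[0,1]^n$ and $\mathbf e^k=\mathbf P\nabla F_{k-1}(\mathbf x^k)/(\mu w)$. Write $\mathcal R_S=2\Pi_S-\mathbf I$ for the reflection in a convex set $S$, which is nonexpansive. Since $\mathbf P^T\mathbf P=w\mathbf I$, iteration (2) gives

$$\mathbf{Px}^k=\Pi_X(\mathbf s^k-\mathbf e^k),\qquad\mathbf s^{k+1}=\tfrac12\mathbf s^k+\tfrac12\mathcal R_Z\big(\mathcal R_X(\mathbf s^k-\mathbf e^k)-\mathbf e^k\big).$$

The same formulas hold with tildes. Therefore

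$$\max\{\|\mathbf x^k-\tilde{\mathbf x}^k\|,\ \|\mathbf s^{k+1}-\tilde{\mathbf s}^{k+1}\|\}\le\|\mathbf s^k-\tilde{\mathbf s}^k\|+\|\mathbf e^k-\tilde{\mathbf e}^k\|.\tag{17}$$

Define

$$G_k=\max_{0\le l\le k}\|\mathbf x^l-\tilde{\mathbf x}^l\|,\qquad D_k=\max\Big\{\sqrt{w|E|},\ \max_{1\le l\le k}\|\mathbf s^l-\tilde{\mathbf s}^l\|\Big\}.$$

From (1), $\Gamma\le6\alpha$ and $\beta_l\le\alpha$, we get for $1\le l\le k$

$$\|\mathbf e^l-\tilde{\mathbf e}^l\|\le\frac{2\Gamma\sqrt{|E|}+6\alpha G_k}\mu\le\eta(12D_k+6G_k).$$

By (17), $G_k\le D_k+\eta(12D_k+6G_k)$, so $G_k\le2D_k$. A second use of (17) gives $D_{k+1}\le(1+24\eta)D_k$.

Step 2 shows that $D_{k_1}=\sqrt{w|E|}$. By (15), $D_{k_2}\le e^{72w}\sqrt{w|E|}$. Together with (16) and the bound on $\mathbf u^*$, this yields

$$\|\mathbf s^{k_2}+\mathbf u^*\|\le\frac{32\sqrt{wn}}C+\Big(e^{72w}\sqrt w+\frac{\Delta^{(r+1)/2}}{2\delta-1}\Big)\sqrt{\kappa n}.$$

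For $C$ large and $\kappa$ small, depending only on $w,d,\delta,\omega$, this implies (13) with $k=k_2$. ∎
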